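# On Learning Arbitrary Concepts from Positive Examples under Exponential Families

Claude

*Autonomous unpublished manuscript*

We show that every concept class of VC dimension $v$ can be learned from $\tilde O(n(n+v)/\varepsilon)$ positive examples under an unknown product distribution on $n$ variables, however improbable the target is, and that $\Omega(nv/\varepsilon)$ examples may be needed. The upper bound extends to all exponential families. We prove that, up to a bounded distortion, these are the only log-convex families for which positive examples suffice.

## 1. Introduction

Whether a learner needs negative examples is a question as old as the model of Valiant (1984). The answer is known at two extremes. If the distribution is arbitrary, even very simple classes cannot be learned from positive examples (Natarajan, 1987; Shvaytser, 1990; see Ben-David *et al.*, 2026, for proper learning). If the distribution is known, or can be sampled, every class of finite VC dimension can be learned (Denis, 1998; Liu *et al.*, 2002).

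Kucera, Marchetti-Spaccamela, and Protasi (1994) worked between these extremes. Their learner knows only that the variables are independent, with probabilities in $[c,1-c]$. It learns monotone $d$-term DNF formulae from $O(nd^2c^{-2(d-1)}/\varepsilon)$ positive examples. This leaves open whether negative examples become unnecessary because of the formulae or because of the distributions, and in the second case, which families of distributions have this effect.

Later work gives partial answers. De *et al.* (2015) learn DNF formulae and halfspaces of arbitrarily small probability, under the uniform distribution. Liśkiewicz *et al.* (2017) treat a fixed number of terms under distributions within a bounded factor of uniform. Fotakis *et al.* (2020) estimate a product distribution from positive examples, given a membership oracle for the concept.

The closest results concern unknown truncation. Kontonis *et al.* (2019) treat Gaussians, and Lee *et al.* (2024) treat log-concave exponential families with polynomial statistics and well-conditioned Fisher information. Both assume a lower bound on the probability of the concept. Lee *et al.* (2026) learn every class of finite VC dimension, but need samples from a reference distribution with respect to which the true one is smooth.

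In this paper we show that the form of the distribution is enough. We prove the following.

(a) Under any exponential family of dimension $k$, every class of VC dimension $v$ is learnable from $\tilde O(k(k+v)/\varepsilon)$ positive examples (Theorem 3.5). No regularity condition, reference sample, or bound on the probability of the target is required. The error is at most $\varepsilon$ times that probability.

(b) Under product distributions $\Omega(nv/\varepsilon)$ examples may be necessary (Theorem 4.2). Thus for $v\ge n$ the worst-case price of having no negative examples is a factor of $n$, up to logarithms.

(c) Consider a family closed under geometric means, to which unbiased variables may be adjoined. Positive examples suffice for all classes of finite VC dimension *if and only if* the family is within a constant factor of an exponential family. We also give an exact criterion for all families whose likelihood ratios have finite VC dimension (Theorem 5.7).

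(d) Distorting product distributions by a constant factor raises the price from polynomial to $\exp(\tilde\Theta(n^{1/3}))$ (Theorem 5.8).

These results concern the number of examples. Our algorithm does not run in polynomial time, and under cryptographic assumptions no algorithm of this generality does (Kharitonov, 1993). We do not know whether the term $k^2$ in (a) is needed when $v$ is much smaller than $k$.

## 2. Definitions

Let $X$ be a finite or countable set. A concept is a nonempty subset of $X$. Throughout, $H$ is a class of concepts of VC dimension at most $v$, with $v\ge1$, and $\mathcal D$ is a family of everywhere positive distributions on $X$. The learner knows $H$ and $\mathcal D$.

A *candidate* is a pair $\kappa=(D,f)\in\mathcal D\times H$. We associate with it

$$\rho(x)=D(x)/D(f)\quad (x\in X),\qquad P(A)=\rho(A\cap f)\quad(A\subseteq X).$$

Thus $P$ is the distribution of the positive examples, and the weight $\rho$ extends it to the negative points. Subscripts on $\kappa$ carry over to $D,f,\rho,P$.

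DEFINITION 2.1. The *error* of a set $g$ with respect to $\kappa$ is $\rho(f\triangle g)=D(f\triangle g)/D(f)$.

Error at most $\varepsilon$ implies the usual requirement $D(f\triangle g)\le\varepsilon$. If $D(f)\le1/2$, it also bounds by $\varepsilon$ the conditional error on the positive examples and that on the negative examples, which are the quantities used by Kucera *et al.*

DEFINITION 2.2. Let $0<\varepsilon,\delta<1$. The class $H$ is *$(\varepsilon,\delta)$-learnable under $\mathcal D$ from $m$ examples* if some algorithm, for every target candidate $\kappa$, given $m$ independent draws from $P$, outputs with probability at least $1-\delta$ a set of error at most $\varepsilon$.

DEFINITION 2.3. The family $\mathcal D$ has *type $(k,B)$* if there are a positive function $\lambda$ and a linear space $V$ of functions on $X$, containing the constants and of dimension at most $k$, such that every $D\in\mathcal D$ can be written as

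$$D=\lambda e^{w+b},\qquad w\in V,\quad \sup|b|\le B.$$

A family of type $(k,0)$ is an *exponential family of dimension $k$*.

Product distributions on $\{0,1\}^n$ have type $(n+1,0)$, with $V$ the affine functions. Markov random fields with interactions of a fixed order $r$, on an unknown graph and at any temperature, have type $(O(n^r),0)$.

DEFINITION 2.4. A class $\mathcal R$ of sets *compares $\mathcal D$ with slack $\beta\ge0$* if for all $D,D'\in\mathcal D$ and real $t$ there is $R\in\mathcal R$ with

$$\{\ln(D'/D)>t+\beta\}\subseteq R\subseteq\{\ln(D'/D)>t\}.$$

A family of type $(k,B)$ is compared with slack $4B$ by the sets $\{w>0\}$, $w\in V$: take $R=\{w'-w>t+2B\}$. This class has VC dimension at most $k$ (Dudley, 1978).

We use two standard tools. The first follows from the two relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron *et al.*, 2005, Theorem 5.1), since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$.

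LEMMA 2.5. *Let the class $\mathcal A$ induce at most $S$ subsets on any $2m$ points, and let $\hat P$ be the empirical distribution of $m$ independent draws from $P$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

$$\Big(\sqrt{P(A)}-\sqrt{\hat P(A)}\Big)^2\le \frac{4\ln(8S/\delta)}{m}.$$

LEMMA 2.6 (see Alon, 2009). *Suppose a real $N\times N$ matrix has ones on the diagonal and the squares of its other entries sum to at most $N$. Then its rank is at least $N/2$.*

*Proof.* The trace $N$ is at most the sum of the singular values. Their squares sum to at most $2N$, so $N^2\le 2N\cdot\text{rank}$. ∎

## 3. Learning Arbitrary Concepts under Exponential Families

We begin with an informal account of the difficulty. One can find a candidate $\kappa_0$ whose distribution $P_0$ is close to $P$, but $f_0$ may still be a poor hypothesis. It may contain a negative point that is negligible under $D_0$ and carries most of the probability under $D$. Nor can we first estimate $D$. For instance, if $f$ is a level of the cube, all product distributions with equal biases give the same $P$.

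The algorithm therefore keeps every candidate that fits the sample. It deletes from $f_0$ each point to which *some* such candidate gives much more weight than $\kappa_0$ does. This controls the false positives. The main step, Lemma 3.4, shows that little is deleted: otherwise the candidates responsible would yield a matrix close to the identity whose rank is too small.

The test of fit is of the kind introduced by Yatracos (1985). Guarding against all consistent hypotheses is also the idea of the pessimistic learner of Lee *et al.* (2026), and the deletion step is akin to the outlier removal of Dunagan and Vempala (2004).

Let $\mathcal R$ compare $\mathcal D$ with slack $\beta$ and have VC dimension at most $u$. Put

$$\mathcal A=\{f\cap f'\cap R\mid f,f'\in H,\ R\in\mathcal R\}\cup\{X\setminus f\mid f\in H\}.$$

In the algorithm $C$ is a sufficiently large absolute constant.

ALGORITHM 3.1. {Learning from positive examples; parameters $0<\eta<1/2$, $M>0$, $\delta$}.

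**begin**
 $m:=\lceil C((u+v)\ln(1/\eta)+\ln(1/\delta))/\eta\rceil$;
 draw $m$ positive examples, with empirical distribution $\hat P$;
 call a candidate $\kappa'$ *plausible* if $|\sqrt{P'(A)}-\sqrt{\hat P(A)}|\le\sqrt\eta$ for all $A\in\mathcal A$;
 **if** no candidate is plausible **then return** $\varnothing$;
 choose any plausible candidate $\kappa_0$;
 **return** $g:=\{x\in f_0\mid \rho'(x)\le e^M\rho_0(x)$ for every plausible $\kappa'\}$;
**end.**

By Sauer's lemma $\mathcal A$ induces at most $2(2em/(u+v))^{3(u+v)}$ subsets on $2m$ points. Hence, by Lemma 2.5, the target is plausible with probability at least $1-\delta$. This is the only property of the sample that we use.

LEMMA 3.2. *Let $\kappa_0,\kappa_1$ be any two plausible candidates and let $\Delta=\ln(\rho_1/\rho_0)$. Then $P_0(X\setminus f_1)\le4\eta$, and for $0<t\le1$,*

$$P_0\{x\mid x\notin f_1\text{ or }|\Delta(x)|>\beta+t\}\le56\eta/t^2.$$

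*Proof.* For every $A\in\mathcal A$ we have

$$\big|\sqrt{P_0(A)}-\sqrt{P_1(A)}\big|\le2\sqrt\eta.\tag{1}$$

Taking $A=X\setminus f_1$ gives the first claim.

Since $\Delta$ differs from $\ln(D_1/D_0)$ by a constant, some $R\in\mathcal R$ satisfies $\{\Delta>\beta+t\}\subseteq R\subseteq\{\Delta>t\}$. For $A=f_0\cap f_1\cap R$ we have $P_1(A)\ge e^tP_0(A)$. By (1) and $e^{t/2}-1\ge t/2$, we get $P_0(A)\le16\eta/t^2$.

Likewise some $R'\in\mathcal R$ satisfies $\{\Delta<-\beta-t\}\subseteq R'\subseteq\{\Delta<-t\}$. For $A'=f_0\cap f_1\cap R'$ we have $P_1(A')\le e^{-t}P_0(A')$. By (1) and $1-e^{-t/2}\ge t/3$, we get $P_0(A')\le36\eta/t^2$. Adding the three bounds proves the second claim. ∎

LEMMA 3.3. *Suppose the target $\kappa$ and the candidate $\kappa_0$ are plausible. Any $g\subseteq f_0$ on which $\rho\le e^M\rho_0$ has error at most*

$$(4e^M+56)\eta+e^{\beta+1}P_0(f_0\setminus g).$$

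*Proof.* The false positives have weight $\rho(g\setminus f)\le e^MP_0(X\setminus f)\le4e^M\eta$.

For the false negatives, apply Lemma 3.2 to the pair $\kappa,\kappa_0$, in this order, with $t=1$. Outside a set of $P$-probability at most $56\eta$, every $x\in f$ lies in $f_0$ and satisfies $P(x)\le e^{\beta+1}P_0(x)$. Hence $\rho(f\setminus g)\le56\eta+e^{\beta+1}P_0(f_0\setminus g)$. ∎

LEMMA 3.4. *If $\mathcal D$ has type $(k,0)$, $\beta=0$ and $M=1$, the output of Algorithm 3.1 satisfies*

$$P_0(f_0\setminus g)\le5600\,k\ln(2k)\,\eta.$$

*Proof.* Suppose not. Let $Q$ be $P_0$ conditioned on $f_0\setminus g$, and put $\gamma=1/(100k\ln(2k))$.

For each $x\in f_0\setminus g$ choose a plausible $\kappa_x$ such that $\Delta_x=\ln(\rho_x/\rho_0)$ has $\Delta_x(x)>1$. The function $h_x=\Delta_x/\Delta_x(x)$ belongs to $V$, and $h_x(x)=1$. Since $|h_x|\le|\Delta_x|$, Lemma 3.2 gives $Q\{|h_x|>t\}\le\gamma/t^2$ for $0<t\le1$. Therefore

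$$\mathrm E_Q\min(h_x^2,1)\le\int_0^1\min(1,\gamma/s)\,ds=\gamma\Big(1+\ln\frac1\gamma\Big)\le\frac1{10k}.$$

Draw $N=5k$ points $x_1,\dots,x_N$ independently from $Q$ and put $G_{ij}=h_{x_i}(x_j)$. The matrix $G$ has ones on the diagonal and rank at most $k$. The expectation of $\sum_{i\ne j}\min(G_{ij}^2,1)$ is at most $N^2/(10k)=N/2$. Fix points for which this sum is at most $N/2$.

At most $N/2$ entries exceed 1 in absolute value. For each such entry $G_{ij}$, delete row $i$ and column $i$. What remains is a principal submatrix of order $N'\ge N/2$ whose off-diagonal squares sum to at most $N/2\le N'$. By Lemma 2.6 its rank is at least $N'/2\ge5k/4$, a contradiction. ∎

The first main result now follows.

THEOREM 3.5. *Under any exponential family of dimension $k$, every class of VC dimension at most $v$ is $(\varepsilon,\delta)$-learnable from*

$$O\Big(\frac{k\log(2k)}{\varepsilon}\Big((k+v)\log\frac{2k}\varepsilon+\log\frac1\delta\Big)\Big)$$

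*positive examples.*

*Proof.* Run Algorithm 3.1 with $u=k$, $\beta=0$, $M=1$ and $\eta=\varepsilon/(20000\,k\ln(2k))$. If the target is plausible, then $\rho\le e\rho_0$ on $g$. By Lemmas 3.3 and 3.4 the error is at most $(4e+56+5600e\,k\ln(2k))\eta\le\varepsilon$. ∎

Countability of $X$ serves only to avoid questions of measurability. In coordinates given by a basis of $V$, the deleted set is cut out by a union of open halfspaces, hence by countably many of them. So the proof also covers families of densities, such as all nondegenerate Gaussians, under the measurability assumption customary for Lemma 2.5.

For $d$-term DNF formulae $v=O(nd)$, so $\tilde O(n^2d/\varepsilon)$ examples suffice under every product distribution. With a larger polynomial we can also keep the form of the hypothesis.

COROLLARY 3.6. *Under product distributions, $d$-term DNF formulae are learnable by $d$-term DNF formulae from $\mathrm{poly}(n,d,1/\varepsilon,\log(1/\delta))$ positive examples. If all variables have probabilities in $[c,1-c]$ for a fixed $c>0$, the same holds with monotone targets and hypotheses.*

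*Proof.* Let $\sigma=\varepsilon/(12nd)$, lowered to $c$ in the second case if necessary. Put $t=1/(2n+1)$ and $\eta=\sigma^2t^2/120$. Assume the target is plausible, and choose a plausible $\kappa_0$.

Delete from $f_0$ every term of $P_0$-probability less than $\sigma$. In each remaining term, whenever a free variable has a value of $D_0$-probability less than $\sigma$, fix it to the other value. (In the second case no variable is fixed.) Call the resulting formula $g$. Then $P_0(f_0\setminus g)\le dn\sigma\le\varepsilon/12$, and each term $T$ of $g$ has $P_0(T)\ge\sigma/2$.

The function $\Delta=\ln(\rho/\rho_0)$ is affine. By Lemma 3.2 the set $Z=\{|\Delta|>t\}$ has $P_0(Z\mid T)<\sigma$. For each free variable of $T$, some edge of $T$ in that direction avoids $Z$, since otherwise $P_0(Z\mid T)\ge\sigma$. The coefficient of that variable in $\Delta$ is therefore at most $2t$ in absolute value. As $T$ has a point outside $Z$, we get $|\Delta|\le(2n+1)t=1$ on $T$. By Lemma 3.3 the error is at most $67\eta+e\varepsilon/12\le\varepsilon$. ∎

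## 4. Lower Bounds on the Number of Positive Examples

Under the assumptions of Lee *et al.* (2024), the number of examples depends on the sum of the two dimensions. We now show that in general their product is needed. All our lower bounds use the following lemma. A learner must accept most of several cells, and any one of them might conceal heavy negative points.

LEMMA 4.1. *Let $\kappa_0$ be a candidate and let $C_1,\dots,C_N$ be disjoint subsets of $f_0$ with $P_0(\bigcup C_i)\ge4\varepsilon$. Say that $g$ accepts $C_i$ if $P_0(g\cap C_i)\ge P_0(C_i)/2$. Suppose that for each $i$ there is a random candidate $\kappa_i$ such that*

(i) *choosing $\kappa_i$ and then $m$ examples from $P_i$ gives a sample within total variation distance $1/10$ of a sample from $P_0$;*

(ii) *every set accepting $C_i$ has error greater than $\varepsilon$ for every outcome of $\kappa_i$.*

*Then $H$ is not $(\varepsilon,1/10)$-learnable from $m$ examples.*

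*Proof.* Run a supposed learner on $\kappa_0$. When it succeeds, the cells not accepted have total probability at most $2\varepsilon$, which is at most half the probability of all the cells. By averaging, some fixed $C_i$ is accepted with probability at least $0.45$. By (i) it is accepted with probability at least $0.35$ under $\kappa_i$. By (ii) the learner fails with probability at least $0.35$ on some outcome of $\kappa_i$. ∎

THEOREM 4.2. *Let $n$ be sufficiently large, $3\le v\le2^{n/8}$ and $2^{-n/8}\le\varepsilon\le1/16$. Some class of VC dimension at most $v$ on $\{0,1\}^n$ requires $\Omega(nv/\varepsilon)$ positive examples to be $(\varepsilon,1/10)$-learned under product distributions. This holds even if the target is promised to have probability at least $1/3$.*

*Proof.* Put $N=\lfloor n/3\rfloor$, $\ell=v-1$ and $j=\lfloor\ell/2\rfloor\ge v/4$. Let $K=2^s$ satisfy $N/(16\varepsilon)<K\le N/(8\varepsilon)$, and let $F$ be the field with $K$ elements. Note that $K>N$ and $s\le n/3$.

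A point consists of a selector $z\in\{0,1\}^N$, an address $a\in\{0,1\}^N$ and a value $y\in F$. Any further variables are ignored. All variables outside the selector are unbiased.

For a random map $\psi:\{0,1\}^N\to F^\ell$, the images of $j$ random addresses are linearly dependent with probability at most $j^22^{-N}+K^{j-\ell}\le1/20$. Fix a map $\psi$ for which this probability is at most $1/20$.

Let $C_0=\{z=0\}$, let $C_i=\{z=e_i\}$ for the unit vectors $e_1,\dots,e_N$, and let $f_0=C_0\cup\dots\cup C_N$. For $i\ge1$ and $q\in F^\ell$, obtain $f_{i,q}$ from $f_0$ by keeping in $C_i$ only the points with $y=\langle q,\psi(a)\rangle$. Let $H$ consist of $f_0$ and all the $f_{i,q}$.

A shattered set lies in $f_0$ and is missed entirely by some concept, so it lies in a single $C_i$. There every concept is the zero set of a linear form, possibly the zero form, in $(\psi(a),y)\in F^{\ell+1}$. The vectors of a shattered set must thus be linearly independent, and the VC dimension is at most $\ell+1=v$.

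Under $D_0$ each selector variable has odds $1/K$ of being 1. Under $D_i$ the odds of $z_i$ are raised to 1. Let $\kappa_0=(D_0,f_0)$ and $\kappa_i=(D_i,f_{i,q})$, with $q$ uniform. Scale each distribution so that $C_0$ has weight 1. In all these candidates the positive part of each of $C_1,\dots,C_N$ has weight $1/K$. The target thus has weight $1+N/K<2$, and

$$P_0(C_1\cup\dots\cup C_N)\ge N/(2K)\ge4\varepsilon.$$

The whole cube has weight at most $2e^{N/K}$, so every target has probability at least $1/e$.

Under $D_i$ the cell $C_i$ has weight 1. A set accepting it contains negative points of weight at least $1/2-1/K\ge1/4$, and so has error greater than $1/8$. This is condition (ii).

Under $\kappa_0$ and $\kappa_i$ the samples have the same distribution, except for the values $y$ of the examples in $C_i$. Given the addresses of those examples, their values are independent and uniform in both cases whenever the vectors $\psi(a)$ are linearly independent. If $m\le jK/20$, then by Markov's inequality more than $j$ examples fall in $C_i$ with probability at most $1/20$. Together with the choice of $\psi$, this gives (i). Lemma 4.1 completes the proof, since $jK/20\ge vN/(1280\varepsilon)$. ∎

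Because of the promise, the bound also holds for the ordinary requirement $D(f\triangle g)\le\varepsilon/3$.

## 5. Families of Distributions for Which Positive Examples Suffice

A family can allow learning for a trivial reason. If $D(x+1)\le D(x)/2$ on the positive integers, any concept is learned by memorizing the sample. We exclude this effect by allowing additional unbiased variables. Let $\mathcal D^{(r)}$ consist of the products of the members of $\mathcal D$ with the uniform distribution on $\{0,1\}^r$.

DEFINITION 5.1. *Positive examples suffice for $\mathcal D$* if for all $v,\varepsilon,\delta$ there is an $m$ such that, for every $r\ge0$, every class of VC dimension at most $v$ on $X\times\{0,1\}^r$ is $(\varepsilon,\delta)$-learnable under $\mathcal D^{(r)}$ from $m$ examples.

The obstruction is the following configuration. It is an analogue for likelihood ratios of the stars of Hanneke and Yang (2015).

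DEFINITION 5.2. An *$(N,\tau,M)$-spike* consists of points $x_1,\dots,x_N$, distributions $D_0,\dots,D_N\in\mathcal D$ and constants $a_i$ such that the functions $\Delta_i=\ln(D_i/D_0)+a_i$, $1\le i\le N$, satisfy

$$\Delta_i(x_i)>M,\qquad|\Delta_i(x_l)|\le\tau\quad(l\ne i).$$

The family is *spiked* if it has an $(N,1/N,N)$-spike for every $N\ge2$.

We call $\mathcal D$ *log-convex* if the set $W=\{\ln D+a\mid D\in\mathcal D,\ a\in\mathbb R\}$ is convex. This means that $\mathcal D$ is closed under normalized weighted geometric means. Product distributions have this property, as do many nonparametric families, such as those defined by a Lipschitz condition on $\ln D$.

The characterization rests on four lemmas.

LEMMA 5.3. *Suppose a class of finite VC dimension compares $\mathcal D$ with slack $\beta$, and $\mathcal D$ has no $(N,\beta+t,M)$-spike, where $0<t\le1$. Then positive examples suffice for $\mathcal D$. One may use Algorithm 3.1 with this $M$ and $\eta=\varepsilon/\Gamma$, where*

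$$\Gamma=4e^M+56+56e^{\beta+1}N^2/t^2.$$

*Proof.* Likelihood ratios do not depend on the added variables, so the hypotheses pass unchanged to $\mathcal D^{(r)}$. By Lemma 3.3 it is enough to show that $P_0(f_0\setminus g)\le56N^2\eta/t^2$.

Suppose not, and draw $x_1,\dots,x_N$ independently from $P_0$ conditioned on $f_0\setminus g$. For each $i$ choose a plausible $\kappa_i$, depending only on $x_i$, such that $\Delta_i=\ln(\rho_i/\rho_0)$ exceeds $M$ at $x_i$. For $l\ne i$, Lemma 3.2 shows that $|\Delta_i(x_l)|>\beta+t$ has probability less than $1/N^2$. With positive probability none of these events occurs, and we have a forbidden spike. ∎

The next proof uses the powering argument of Alon (2009).

LEMMA 5.4. *A family of type $(k,B)$ has no $(N,4B+1,M)$-spike, for some $N$ and $M$ with $\ln N+M=O((B+1)(k\ln(2k))^{1/3})$.*

*Proof.* Put

$$j=\lceil k^{1/3}(\ln(2k))^{-2/3}\rceil,\quad L=\lceil\sqrt{6(1+k/j)}\,\rceil,\quad N=L^{2j},\quad M=2B+L(6B+1).$$

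These values satisfy the stated bound. In a spike, each $\Delta_i$ is uniformly within $2B$ of some $h_i\in V$. The matrix with entries $h_i(x_l)/h_i(x_i)$ has rank at most $k$, ones on the diagonal, and other entries at most $1/L$ in absolute value.

Raise every entry to the power $j$. By Lemma 2.6 the new matrix has rank at least $N/2\ge(3(1+k/j))^j$. But its rows lie in the span of the entrywise monomials of degree $j$ in $k$ fixed vectors. Its rank is therefore at most $\binom{k+j-1}{j}\le(e(1+k/j))^j$, a contradiction. ∎

LEMMA 5.5. *If $\mathcal D$ is spiked, positive examples do not suffice for it, even with $v=1$, $\varepsilon=1/4$ and $\delta=1/10$.*

*Proof.* Take an $(N,1/N,N)$-spike. Its points are necessarily distinct. Let $\omega=\min_iD_0(x_i)$ and take $r$ with $2^{-r}\le\omega$. Choose sets $Y_i\subseteq\{0,1\}^r$ so that each cell $C_i=\{x_i\}\times Y_i$ has probability in $[\omega,2\omega]$ under the extension of $D_0$. The concepts $f_0=\bigcup C_i$ and $f_i=f_0\setminus C_i$ form a class of VC dimension 1. Let $\kappa_i$ pair $f_i$ with the extension of $D_i$.

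We have $P_0(C_i)\le2/N$, and $P_i\ge e^{-2/N}P_0$ on $f_i$. Hence $P_i$ and $P_0$ are within total variation distance $4/N$. A set accepting $C_i$ has error, with respect to $\kappa_i$, at least

$$\frac{e^N\omega/2}{2N\omega\, e^{1/N}}>\frac14.$$

By Lemma 4.1 more than $N/40$ examples are needed, and $N$ is arbitrary. ∎

The last lemma uses the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

LEMMA 5.6. *A log-convex family with no $(N,1/N,N)$-spike has type $(N,2N^3)$.*

*Proof.* Put $B=2N^3$. The set $W'=W-W$ is convex and symmetric. Consider the matrix with rows $h\in W'$, columns $x\in X$ and entries $h(x)$. Let $G$ be a finite submatrix. Let $\nu_j$ be the largest absolute value of a minor of $G$ of order $j$, with $\nu_0=1$, and $\nu_j=0$ if there is no such minor.

We claim that $\nu_N\le B\nu_{N-1}$. Otherwise take a submatrix $G_0$ attaining $\nu_N$, with rows $h_1,\dots,h_N$ and columns $x_1,\dots,x_N$. By Cramer's rule the entries of $G_0^{-1}$ are less than $1/B$ in absolute value. So

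$$h_i'=\frac BN\sum_l(G_0^{-1})_{il}\,h_l$$

belongs to $W'$. It equals $B/N$ at $x_i$ and vanishes at the other $x_l$. Write $h_i'=p_i-q_i$ with $p_i,q_i\in W$. By convexity,

$$w_0=\frac1N\sum_lq_l\qquad\text{and}\qquad w_i=w_0+\frac{h_i'}N$$

belong to $W$. The difference $w_i-w_0$ equals $2N$ at $x_i$ and vanishes at the other $x_l$. This is a forbidden spike, and the claim follows.

Let $j<N$ be least with $\nu_{j+1}\le B\nu_j$, so that $\nu_j>0$. Let rows $I$ and columns $J$ attain $\nu_j$. By the Schur complement formula, each entry of

$$G-G_{\cdot J}\,G_{IJ}^{-1}\,G_{I\cdot}$$

is zero or, up to sign, a minor of order $j+1$ divided by $\nu_j$. (For $j=0$ the subtracted matrix is zero.) Hence $G$ is entrywise within $B$ of a matrix of rank less than $N$.

The same is then true of the whole matrix. Indeed, the corrections with entries in $[-B,B]$ form a compact space by Tychonoff's theorem. The vanishing of a given corrected minor of order $N$ is a closed condition, and we have shown that any finitely many of these conditions can be met together.

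The corrected rows and the constants span a space $V$ of dimension at most $N$. Fix $\lambda\in\mathcal D$. For every $D\in\mathcal D$ the function $\ln(D/\lambda)$ belongs to $W'$, and so is uniformly within $B$ of a member of $V$. ∎

We can now state the characterization.

THEOREM 5.7. (i) *Positive examples suffice for a log-convex family if and only if it has type $(k,B)$ for some finite $k$ and $B$.*

(ii) *Let $\mathcal D$ be any family for which the sets $\{D'>tD\}$, with $D,D'\in\mathcal D$ and $t>0$, form a class of finite VC dimension. Positive examples suffice for $\mathcal D$ if and only if it is not spiked.*

*Proof.* If positive examples suffice, the family is not spiked, by Lemma 5.5. If it is also log-convex, Lemma 5.6 gives it a finite type.

Conversely, for a family of type $(k,B)$, apply Lemmas 5.4 and 5.3 with $\beta=4B$ and $t=1$. For a family as in (ii) with no $(N,1/N,N)$-spike, apply Lemma 5.3 with $\beta=0$, $t=1/N$ and $M=N$. ∎

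A bounded distortion thus preserves learnability. Our last theorem shows that it does not preserve the polynomial bound of Theorem 3.5.

THEOREM 5.8. *Fix $B>0$. Under any family of type $(k,B)$, every class of VC dimension at most $v$ is $(\varepsilon,\delta)$-learnable from*

$$\exp\big(O((k\log(2k))^{1/3})\big)\cdot\frac{v\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon}$$

*positive examples. Under the family of all distributions $e^{w+b}$ on the $n$-cube, with $w$ affine and $|b|\le B$, some class of VC dimension 1 requires $\exp(\Omega(n^{1/3}))$ examples to be $(1/4,1/10)$-learned.*

*Proof.* The upper bound follows from Lemmas 5.3 and 5.4, with $u=k$, $\beta=4B$ and $t=1$.

For the lower bound write the cube as $\{-1,1\}^n$, with $n$ large, and put $N=\lfloor\exp((B^2n)^{1/3}/2)\rfloor$. By Hoeffding's inequality and a union bound, there are points $x_1,\dots,x_N$ with $|\langle x_i,x_l\rangle|\le2\sqrt{n\ln N}<n$ for $i\ne l$. Let $w_i(x)=(\ln N)\langle x_i,x\rangle/n$. Then

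$$w_i(x_i)=\ln N,\qquad|w_i(x_l)|\le2(\ln N)^{3/2}/\sqrt n\le B\quad(l\ne i).$$

Obtain $D_i$ from the weights $e^{w_i}$ by resetting the weight of each $x_l$, $l\ne i$, to 1 and normalizing. Then $D_i$ belongs to the family. Let $D_0$ be uniform, and put $f_0=\{x_1,\dots,x_N\}$, $C_i=\{x_i\}$ and $f_i=f_0\setminus C_i$. These concepts form a class of VC dimension 1.

The distribution $P_i$ is uniform on $f_i$, so it is at total variation distance $1/N$ from $P_0$. A set containing $x_i$ has error at least $N/(N-1)$ with respect to $(D_i,f_i)$. By Lemma 4.1 more than $N/10$ examples are needed. ∎
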